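\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\by}{\bm{y}}
\newcommand{\bx}{\bm{x}}
\newcommand{\dfz}{\triangleq}
\newcommand{\asto}{\stackrel{\textnormal{a.s.}}{\longrightarrow}}

\begin{document}

\title{An Elementary Proof of Consistent Graph Learning under Nonlinear Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Santos, Matta and Sayed showed that the digraph of a stable logistic-type
stochastic network can be recovered from a single trajectory by a generalized
Granger estimator. Their proof draws on the ergodic theory of Markov chains over
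general state spaces. This work gives a short proof of their complete result that
quotes no ergodic theorem and no convergence theorem for Markov chains. The central
step is a telescoping identity, which needs no quantitative information about the
positivity of the noise density.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} the agents of a network update their states by interacting
with their neighbors, the resulting time series carry information about who
influences whom. Topology inference seeks to extract that information. Santos, Matta
and Sayed~\cite{SMS} studied the problem for the logistic-type dynamics
\begin{equation}
\boxed{\;
\by_{i,n+1}=\sigma_i\Big(g_i(\by_{i,n})\sum_{j=1}^N a_{ij}h_j(\by_{j,n})+\bx_{i,n+1}\Big)
\;}
\label{eq:model}
\end{equation}
where $i=1,\ldots,N$ labels the agents and $n=0,1,\ldots$ is time. The model has
three ingredients.

\noindent
--- The states $\by_{i,n}$ are observed, while the noise terms $\bx_{i,n}$ are not.

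\noindent
--- The {\em coupling} functions $g_i,h_j$ and the one-to-one {\em activation}
functions $\sigma_i$ are known.

\noindent
--- The {\em interaction matrix} $A=[a_{ij}]$ is unknown. Its support is the digraph
to be learned, with an arrow from $j$ to $i$ when $a_{ij}\neq0$.

Recursions of this kind describe, for instance, epidemics and coupled oscillators;
see~\cite{SMS} for references.

\section{Main Results}

The main theorem of~\cite{SMS} (Proposition~3 there, and
Proposition~\ref{prop:main} below) concerns two matrix functions of the state vector
$\by_n$, a zero-lag function $F_0(\by_n)$ and a one-lag function
$F_1(\by_n,\by_{n+1})$. It asserts that their expectations converge to limits $\cF_0$
and $\cF_1$, that their time averages converge almost surely to the same limits, and
that
\begin{equation}
\boxed{\;A=\cF_1\cF_0^{-1}\;}
\label{eq:granger}
\end{equation}
We prove all of these assertions with no additional hypothesis. Three observations
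make the proof short.

First, we let the dynamics act on {\em test functions} rather than on distributions.
If $P$ is the transition operator and $\phi$ grows at most quadratically, then all
the iterates $u_n=P^n\phi$ lie under one quadratic envelope. Dominated convergence
therefore replaces any study of uniform integrability.

Second, under an invariant law $\pi$, which a classical averaging argument provides,
we have the exact balance
\begin{equation}
\boxed{\;
\pi(|u_n|)-\pi(|u_{n+1}|)=2\,\pi\big(\min\{Pu_n^+,Pu_n^-\}\big)
\;}
\label{eq:balance}
\end{equation}
The left side telescopes, so the minima on the right are summable at some state. All
one-step laws have the same null sets, and for this reason {\em one} such state is
enough to force the convergence of expectations. We need no small set, coupling,
overlap bound or contraction constant.

Third, the almost-sure limits reduce to showing that a certain event has probability
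zero. By the previous step this probability is the same for every initial state, and
a running-maximum identity shows that it vanishes. This one argument takes the place
of verifying ergodicity, invoking Birkhoff's theorem, and passing to an arbitrary
initial law. It covers $F_0$ and $F_1$ together.

Beyond elementary integration and conditioning, we use only Helly's selection theorem,
in the following form~\cite{Kallenberg}: a sequence of probability laws on $\R^N$
with bounded second moments has a subsequence that converges weakly to a probability
law.

\section{Related Work}

\subsection{Graph Learning with Nonlinear Dynamics}
The model, the estimator and the theorem are due to~\cite{SMS}. So are the
computation in Lemma~\ref{lem:granger} and the hyperplane idea in
Proposition~\ref{prop:invert}, both of which we reprove. The difference lies in the
limiting analysis. In~\cite{SMS}, geometric ergodicity is imported
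from~\cite[Example~7.4.6]{HLL}. Uniform integrability is then obtained from a pathwise
bound, a time reversal of the noise and Kolmogorov's two-series theorem. Finally, the
ergodic theorem for Markov chains~\cite{MT} is applied to the state process and to an
augmented state--noise process, with Skorohod's representation supplying
integrability for the latter. None of these steps is needed here.

\subsection{Convergence of Markov Chains}
Nonlinear autoregressions are usually handled through Harris' theorem; see~\cite{BL}
and, for a recent treatment by petite sets,~\cite{Attali}. Short proofs of that
theorem were found by Hairer and Mattingly~\cite{HM} and by Ca\~nizo and
Mischler~\cite{CM}, and the result in~\cite[Theorem~3.2]{CM} could be applied
to~(\ref{eq:model}) with a quadratic weight. This route requires a uniform bound on the
overlap of transition laws and a contraction estimate tuned to that bound. In return
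it gives a geometric rate, which the theorem of~\cite{SMS} does not assert and our
argument does not provide.

For chains with mutually equivalent transition laws, convergence to a given invariant
law is Doob's theorem~\cite{Doob}, which is proved by coupling in~\cite{KS}. The work
closest to ours in method is that of Forr\'e~\cite{Forre}, who also avoids small sets
and couplings. He combines the monotonicity of the total variation distance with an
overlap bound for laws of bounded density, a renormalization and a truncation.
Proposition~\ref{prop:exist}(iii) below is a variant of Doob's theorem for unbounded
test functions, and the cancellation of positive and negative parts under a Markov
operator is a classical idea~\cite{LM}. The step for which we know no earlier source
is to sum~(\ref{eq:balance}) and choose signs at a single state, which removes the
need for an overlap bound. The invariant law is constructed by the method of Krylov
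and Bogolyubov~\cite{KB}.

\subsection{Convergence of Time Averages}
The direct treatments in~\cite{AG,Forre} take Birkhoff's theorem as an input. We use
instead the running-maximum device of Garsia~\cite{Garsia}, in the form found
in~\cite[Sec.~4.1]{KH}. We combine it with the standard observation that the
probability of a shift-invariant event is a harmonic function of the initial
state~\cite[Ch.~17]{MT}.

\textbf{Notation.} Random quantities are set in boldface. The entrywise product is
$\odot$, indicators are written $\I$, and $u^{\pm}=\max\{\pm u,0\}$. We fix any norm
$\|\cdot\|$ on $\R^N$ and use the same symbol for the induced matrix norm. For a law
$\nu$ we write $\nu(\phi)=\int\phi\,d\nu$. The subscripts in $\P_y,\E_y$ and
$\P_\nu,\E_\nu$ mean that $\by_0=y$, or that $\by_0$ has law $\nu$. All sets and
functions are Borel.

\section{Nonlinear Model}

Let $\sigma,g,h$ act on vectors entry by entry, so that~(\ref{eq:model}) reads
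\begin{equation}
\boxed{\;
\by_{n+1}=\sigma\big(m(\by_n)+\bx_{n+1}\big),\qquad m(y)\dfz g(y)\odot Ah(y)
\;}
\label{eq:vec}
\end{equation}
The noise vectors are independent copies of a zero-mean vector $\bx$, and are
independent of $\by_0$. As in the main theorem of~\cite{SMS}, we suppose throughout
that {\em $\bx$ has a density $f$ that is positive Lebesgue-almost everywhere}. The
states form a Markov chain with transition operator
\begin{equation}
P\phi(y)\dfz\E\big[\phi(\sigma(m(y)+\bx))\big]=\int\phi(\sigma(z))\,f(z-m(y))\,dz,
\label{eq:P}
\end{equation}
and $P^n\phi(y)=\E_y[\phi(\by_n)]$. A law $\pi$ is {\em invariant} if $\by_1$ has law
$\pi$ under $\P_\pi$, in which case the chain is stationary under $\P_\pi$.

Take $\phi$ in~(\ref{eq:P}) to be the indicator of a set $\mathcal{B}$. The integral
is zero for every $y$ if $\sigma^{-1}(\mathcal{B})$ is Lebesgue-null, and positive for
every $y$ otherwise. Averaging over $\by_0$, we conclude that
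\begin{equation}
\boxed{\;\text{the law of $\by_1$ has the same null sets for every law of $\by_0$.}\;}
\label{eq:null}
\end{equation}
In particular, these are also the null sets of any invariant law. The density plays no
further role.

\section{Generalized Granger Estimator}

Let $\mathcal{Z}$ be the set of states at which some entry of $g$ vanishes. Outside
$\mathcal{Z}$, let $\omega(y)$ be the vector with entries $1/g_i(y_i)$. On
$\mathcal{Z}$, we read $\|\omega(y)\|$ as $+\infty$. The zero-lag and one-lag functions
are
\begin{equation}
F_0(y)\dfz h(y)h(y)^\top,\qquad
F_1(y,y')\dfz\big[\omega(y)\odot\sigma^{-1}(y')\big]h(y)^\top,
\end{equation}
with $F_1(y,y')=0$ if $y\in\mathcal{Z}$ or $y'\notin\sigma(\R^N)$. Their expectations
are denoted by
\begin{equation}
\cF_0(n)\dfz\E[F_0(\by_n)],\qquad \cF_1(n)\dfz\E[F_1(\by_n,\by_{n+1})].
\end{equation}

\begin{lemma}[Generalized Granger identity]
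\label{lem:granger}
If $\|h(\by_n)\|^2$ and $\|\omega(\by_n)\|^2$ are integrable, then $\cF_0(n)$ and
$\cF_1(n)$ exist, and $\cF_1(n)=A\,\cF_0(n)$.
\end{lemma}

\begin{IEEEproof}
Almost surely $\by_n\notin\mathcal{Z}$, and then~(\ref{eq:vec}) gives
\[
F_1(\by_n,\by_{n+1})=A\,F_0(\by_n)+{\sf diag}(\bx_{n+1})\,\omega(\by_n)h(\by_n)^\top .
\]
Both $F_0(\by_n)$ and $\omega(\by_n)h(\by_n)^\top$ are integrable by the
Cauchy--Schwarz inequality. Since $\bx_{n+1}$ has zero mean and is independent of
$\by_n$, the last term is integrable with zero mean.
\end{IEEEproof}

\subsection{Existence and Convergence of the Expectations}

The assumptions are numbered as in~\cite{SMS}. The only change is that $\sigma$, which
is a diffeomorphism there, need only be continuous and one-to-one here.

\begin{assumption}[Integrability]
\label{as:int}
The moments $\E[\|\by_0\|^2]$ and $\E[\|\bx\|^2]$ are finite, and there is a constant
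$K$ such that $\E[\|\omega(\sigma(\bx+c))\|^2]\leq K$ for every $c\in\R^N$.
\hfill$\square$
\end{assumption}

\begin{assumption}[Regularity and growth]
\label{as:growth}
The maps $\sigma,g,h$ are continuous, and
\[
\|\sigma(y)\|\leq\alpha_\sigma\|y\|+\beta_\sigma,\qquad
\|{\sf diag}(g(y))\|\leq\alpha_g\|y\|^p+\beta_g,\qquad
\|h(y)\|\leq\alpha_h\|y\|^q+\beta_h,
\]
where all constants are nonnegative and $p+q=1$. Following the convention
of~\cite{SMS} for bounded functions, $\alpha_g=0$ if $p=0$, and $\alpha_h=0$ if $q=0$.
\hfill$\square$
\end{assumption}

The associated {\em stability constant} is
\begin{equation}
\kappa_s\dfz\alpha_\sigma\|A\|\times
\begin{cases}
\alpha_g\alpha_h, & p>0,\ q>0,\\
\alpha_g\beta_h, & p=1,\ q=0,\\
\alpha_h\beta_g, & p=0,\ q=1.
\end{cases}
\label{eq:kappa}
\end{equation}

\begin{proposition}[Existence and convergence]
\label{prop:exist}
Let Assumptions~\ref{as:int} and~\ref{as:growth} hold, with $\kappa_s<1$. Then:
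\begin{enumerate}
\item[(i)] For $n\geq1$, the matrices $\cF_0(n)$ and $\cF_1(n)$ exist, and
$\cF_1(n)=A\,\cF_0(n)$.
\item[(ii)] There is an invariant law $\pi$ with finite second moment.
\item[(iii)] For every square-integrable $\by_0$, and every $\phi$ such that
$|\phi(y)|/(1+\|y\|^2)$ is bounded, we have $\E[\phi(\by_n)]\to\pi(\phi)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:exist}.
\end{IEEEproof}

\subsection{Invertibility of the Zero-Lag Matrix}

To solve for $A$, we must exclude that $h$ maps all reachable states into one
hyperplane.

\begin{assumption}[Non-singularity of $h$]
\label{as:nonsing}
The preimage under $h$ of every Lebesgue-null subset of $\R^N$ is Lebesgue-null.
\hfill$\square$
\end{assumption}

\begin{proposition}[Invertibility]
\label{prop:invert}
Under Assumptions~\ref{as:int}--\ref{as:nonsing}, with $\kappa_s<1$, the matrix
$\pi(F_0)$ is positive definite.
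\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:invert}.
\end{IEEEproof}

\section{Consistent Graph Learning}

We can now state the theorem in full.

\begin{proposition}[Santos, Matta and Sayed]
\label{prop:main}
Suppose that Assumptions~\ref{as:int}--\ref{as:nonsing} hold, that the noise has an
almost-everywhere positive density, and that $\kappa_s<1$. Then the limits
\begin{equation}
\cF_0=\lim_{n\to\infty}\cF_0(n),\qquad \cF_1=\lim_{n\to\infty}\cF_1(n)
\label{eq:limits}
\end{equation}
exist, $\cF_0$ is invertible, and $A=\cF_1\cF_0^{-1}$. Moreover,
\begin{equation}
\widehat{\cF}_0(n)\dfz\frac1n\sum_{k=0}^{n-1}F_0(\by_k)\asto\cF_0,\qquad
\widehat{\cF}_1(n)\dfz\frac1n\sum_{k=0}^{n-1}F_1(\by_k,\by_{k+1})\asto\cF_1 .
\label{eq:averages}
\end{equation}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Consequently, with probability one, $\widehat{\cF}_0(n)$ is invertible for all large
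$n$ and the empirical generalized Granger estimator
$\widehat{\cF}_1(n)[\widehat{\cF}_0(n)]^{-1}$ converges to $A$.

\section{Illustrative Examples}

The following two examples show the reach of the hypotheses. They are not used in the
proofs.

\subsection{A Non-Smooth Activation}
One experiment in~\cite{SMS} takes $\sigma_i$, $g_i$ and $h_i$ of the form
${\sf sign}(y)|y|^{r}$, with $r=0.5$, $0.3$ and $0.7$, respectively. This $\sigma$ is
not a diffeomorphism, but it is admissible here. Let the noise be standard Gaussian
and let $\by_0$ be square-integrable. The squared entries of $\omega(\sigma(z))$ are
$|z_i|^{-0.3}$, a function that is integrable on $[-1,1]$ and at most one elsewhere, so
Assumption~\ref{as:int} holds. In the maximum norm, Assumption~\ref{as:growth} holds
with $p=0.3$, $q=0.7$, $\alpha_g=\alpha_h=1$ and any $\alpha_\sigma>0$.
Assumption~\ref{as:nonsing} holds because $h$ has a continuously differentiable
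inverse. Hence the estimator is consistent for every matrix $A$.

\subsection{An Irregular Noise Density}
Consider the scalar system $\by_{n+1}=\by_n/2+\bx_{n+1}$. Enumerate the rationals as
$r_1,r_2,\ldots$, and let
\[
f(z)\propto e^{-z^2-U(z)-U(-z)},\qquad U(z)=\sum_{j\geq1}2^{-j}|z-r_j|^{-1/2}.
\]
Since $U$ is locally integrable, $f$ is positive almost everywhere, and
Proposition~\ref{prop:main} applies. However, $f$ tends to zero at every rational
point. For each $z$, the infimum of $f(z-y/2)$ over the rational $y$ in any open
interval is therefore zero, and no nonzero measure lies below all the one-step laws
issued from that interval. Thus, the one-step minorization assumed
in~\cite[Assumption~2]{HM} can fail under the hypotheses of the theorem,
whereas~(\ref{eq:null}) always holds.

\appendices

\section{Proof of Proposition~\ref{prop:exist}}
\label{app:exist}

\begin{IEEEproof}[Proof of (i)]
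With $t=\|y\|$, Assumption~\ref{as:growth} gives
\[
\alpha_\sigma\|m(y)\|\leq\alpha_\sigma\|A\|(\alpha_gt^p+\beta_g)(\alpha_ht^q+\beta_h).
\]
In each case of~(\ref{eq:kappa}), the right side is locally bounded and equals
$\kappa_st+o(t)$ as $t\to\infty$. Fixing $\gamma\in(\kappa_s,1)$, we obtain a constant
$b$ such that
\[
\|\sigma(m(y)+x)\|\leq\gamma\|y\|+b+\alpha_\sigma\|x\|\qquad\text{for all $x,y$.}
\]
Let $V(y)=\|y\|^2$. The convexity inequality
$(\gamma t+r)^2\leq\gamma t^2+r^2/(1-\gamma)$ yields $PV\leq\gamma V+(1-\gamma)B$, where
$B=\E[(b+\alpha_\sigma\|\bx\|)^2]/(1-\gamma)^2$ is finite. By induction,
\begin{equation}
P^nV\leq\gamma^nV+(1-\gamma^n)B\leq V+B\qquad\text{for all $n\geq0$.}
\label{eq:envelope}
\end{equation}
Hence $\by_n$ is square-integrable, and so is $h(\by_n)$ because $q\leq1$. For
$n\geq1$, conditioning on $\by_{n-1}$ and using Assumption~\ref{as:int} with
$c=m(\by_{n-1})$ gives $\E[\|\omega(\by_n)\|^2]\leq K$. Lemma~\ref{lem:granger} now
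applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii)]
Start the chain at the origin, and let $\nu_n$ be the average of the laws of
$\by_0,\ldots,\by_{n-1}$. By~(\ref{eq:envelope}) we have $\nu_n(V)\leq B$, so a
subsequence converges weakly to a law $\pi$. Testing against $\min\{V,R\}$ and letting
$R\to\infty$ shows that $\pi(V)\leq B$. If $\phi$ is bounded and continuous, then so is
$P\phi$, by the first expression in~(\ref{eq:P}) and dominated convergence. Since
\[
\nu_n(P\phi-\phi)=\frac{P^n\phi(0)-\phi(0)}{n}\longrightarrow0,
\]
we get $\pi(P\phi)=\pi(\phi)$ for all such $\phi$. Therefore $\pi$ is invariant.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (iii)]
Subtracting a constant, we may assume $\pi(\phi)=0$. Let $u_n=P^n\phi$.
By~(\ref{eq:envelope}), there is a constant $C$ such that $|u_n|\leq C(1+V)$ for all
$n$. By invariance $\pi(u_n)=0$, that is,
\begin{equation}
\pi(|u_n|)=2\,\pi(u_n^+)=2\,\pi(u_n^-).
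\label{eq:halves}
\end{equation}
Integrating the pointwise identity
\[
|u_{n+1}|=|Pu_n^+-Pu_n^-|=P|u_n|-2\min\{Pu_n^+,Pu_n^-\}
\]
against $\pi$ gives~(\ref{eq:balance}). Summing~(\ref{eq:balance}) over $n$, we see
that the series $\sum_n\min\{Pu_n^+,Pu_n^-\}$ is $\pi$-integrable. It is therefore
finite at some state $y^\star$.

For each $n$, let $v_n$ be one of the two functions $u_n^+,u_n^-$, chosen so that
$Pv_n(y^\star)$ attains the minimum. Then
\[
\E_{y^\star}\Big[\sum_n v_n(\by_1)\Big]=\sum_nPv_n(y^\star)<\infty .
\]
Hence $v_n(\by_1)\to0$ almost surely under $\P_{y^\star}$. By~(\ref{eq:null}), $v_n\to0$
also $\pi$-almost everywhere. Equation~(\ref{eq:halves}) holds for either choice of
sign, so dominated convergence gives
\[
\pi(|u_n|)=2\,\pi(v_n)\longrightarrow0 .
\]

Now let $\by_0$ be any square-integrable initial state. We have shown that $u_n\to0$ in
$\pi$-measure, and by~(\ref{eq:null}) the law of $\by_1$ is absolutely continuous with
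respect to $\pi$. Thus $u_n(\by_1)\to0$ in probability. These variables are dominated
by the integrable variable $C(1+V(\by_1))$, so
$\E[\phi(\by_{n+1})]=\E[u_n(\by_1)]\to0$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:invert}}
\label{app:invert}

\begin{IEEEproof}
Suppose that $\lambda^\top\pi(F_0)\lambda=\pi\big((\lambda^\top h)^2\big)$ vanishes for
some vector $\lambda\neq0$. By the description of the null sets that
precedes~(\ref{eq:null}), we have $\lambda^\top h(\sigma(z))=0$ for Lebesgue-almost
every $z$, and hence for every $z$ by continuity. The preimage under $h$ of the
hyperplane $\lambda^\perp$ then contains $\sigma(\R^N)$. This set is a product of
nondegenerate intervals and has positive Lebesgue measure, which contradicts
Assumption~\ref{as:nonsing}.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\begin{lemma}[Time averages]
\label{lem:averages}
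In the setting of Proposition~\ref{prop:exist}, let $\psi$ be a real-valued function
such that $\psi(\by_0,\by_1)$ is integrable under $\P_\pi$, with mean $\bar\psi$. Then,
for every initial law,
\[
\frac1n\sum_{k=0}^{n-1}\psi(\by_k,\by_{k+1})\asto\bar\psi .
\]
\end{lemma}

\begin{IEEEproof}
Fix $\epsilon>0$, and define
\[
\bm{s}_n=\sum_{k=0}^{n-1}\big[\psi(\by_k,\by_{k+1})-\bar\psi-\epsilon\big],\qquad
\cE=\Big\{\sup_n\bm{s}_n=\infty\Big\},
\]
with $\bm{s}_0=0$. It suffices to prove that $\P[\cE]=0$. Indeed, the upper limit of the
averages is then at most $\bar\psi+\epsilon$ almost surely, and we can let
$\epsilon\to0$ along a sequence and repeat the argument for $-\psi$.

Deleting the first state of a trajectory does not affect whether $\cE$ occurs. By the
Markov property, the bounded function $u(y)=\P_y[\cE]$ therefore satisfies
$\P[\cE\,|\,\by_0,\by_1]=u(\by_1)$, and in particular $u=Pu$.
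Proposition~\ref{prop:exist}(iii), applied with $\by_0=y$, gives
$u(y)=P^nu(y)\to\pi(u)$. So $u$ is a constant $\theta$, and under every initial law
\begin{equation}
\P[\cE\,|\,\by_0,\by_1]=\theta .
\label{eq:theta}
\end{equation}

To find $\theta$, we work under $\P_\pi$. Let $\bm{M}_n=\max_{0\leq k\leq n}\bm{s}_k$,
which is integrable, and let $\bm{M}'_n$ be the same quantity computed from the shifted
trajectory $(\by_1,\by_2,\ldots)$. Then $\bm{M}_{n+1}=\max\{0,\bm{s}_1+\bm{M}'_n\}$. By
stationarity and the shift invariance of $\cE$, the variables $\bm{M}_n\I_{\cE}$ and
$\bm{M}'_n\I_{\cE}$ have the same mean. Since $\bm{M}_{n+1}\geq\bm{M}_n$, it follows
that
\[
0\leq\E_\pi\big[(\bm{M}_{n+1}-\bm{M}'_n)\,\I_{\cE}\big]
=\E_\pi\big[\max\{-\bm{M}'_n,\bm{s}_1\}\,\I_{\cE}\big]
\longrightarrow\E_\pi[\bm{s}_1\I_{\cE}]=-\epsilon\,\theta .
\]
The limit holds by dominated convergence, because $0\leq\bm{M}'_n\to\infty$ on $\cE$ and
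the integrand is bounded in modulus by $|\bm{s}_1|$. The last equality follows
from~(\ref{eq:theta}) and $\E_\pi[\bm{s}_1]=-\epsilon$. Hence $\theta=0$,
and~(\ref{eq:theta}) gives $\P[\cE]=0$ under every initial law.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
The entries of $F_0$ grow at most quadratically, so parts (iii) and (i) of
Proposition~\ref{prop:exist} give~(\ref{eq:limits}), with $\cF_0=\pi(F_0)$ and
$\cF_1=A\,\cF_0$. By Proposition~\ref{prop:invert}, $\cF_0$ is invertible,
and~(\ref{eq:granger}) follows.

Since $\pi$ has a finite second moment, Proposition~\ref{prop:exist}(i) also applies to
the chain started from $\pi$. Taking $n=1$ and using stationarity, we see that
$F_0(\by_0)$ and $F_1(\by_0,\by_1)$ are integrable under $\P_\pi$, with means $\cF_0$
and $A\,\cF_0=\cF_1$. Applying Lemma~\ref{lem:averages} to each entry of these two
matrices proves~(\ref{eq:averages}).
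\end{IEEEproof}

\end{document}
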